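# Randomized Online TSP with Service Flexibility on the Half-Line: The Optimal Ratio Lies Between 1.768 and 1.78

Claude

*Autonomous unpublished manuscript*

## Abstract

In the online Traveling Salesman Problem (TSP) with flexible service, requests appear over time and each may be rejected for a penalty. The server minimizes the time of its final return to the origin plus the penalties it pays. Jaillet and Lu showed that the best deterministic competitive ratio is 2, even on the non-negative real line. We determine, to within 0.012, how much randomization can improve this ratio on that space, against an oblivious adversary.

We first prove that no randomized algorithm has a ratio below a constant $c_0>1.768$, given by an explicit series. We then give an algorithm with ratio less than 1.78. It draws one random number at the start and is deterministic afterwards.

This algorithm sometimes leaves the origin and yet serves nothing. We show that such trips are necessary: without them, the optimal randomized ratio is exactly 9/5. Finally, we show that the deterministic ratio $2-\alpha/2$ of Jaillet and Lu on the half-line with relative lookahead $\alpha$ is optimal for $1<\alpha<2$, the range they left open.

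## 1 Introduction

This paper concerns a server that must decide, as requests arrive, both where to travel and which requests are worth the trip. The second decision changes the difficulty of the problem. If every request must be served, the optimal deterministic ratio is 3/2 on the non-negative real line [5] and 2 on general metric spaces [2]. With rejection it is 2 in both cases [7, 8].

The lower bound of Jaillet and Lu [7] relies on an adversary that watches the server and stops releasing requests as soon as it moves. We ask what remains of this bound when the departure time is random and the requests are fixed in advance.

### 1.1 Context and Definitions

We use the model of [7].

**The TSP with Flexible Service on $\mathbb R_+$:**

> **Instance:** A finite, possibly empty, list of requests $(l_i,r_i,p_i)$ with location $l_i\ge0$, release date $r_i\ge 0$ and penalty $p_i\ge0$, where $r_1\le r_2\le\cdots$. The server is at the origin at time 0 and moves at speed at most 1. It may serve request $i$ when it is at $l_i$ at time $r_i$ or later.
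>
> **Online version:** Request $i$ becomes known at time $r_i$. The number of requests is not announced.
>
> **Objective:** Minimize the makespan plus the total penalty of the requests never served. The makespan is the earliest time after which the server rests at the origin and serves nothing further.

As in the proof of [7, Theorem 1], all movement counts toward the makespan, whether or not a request is served.

A randomized algorithm is a distribution over deterministic online algorithms. It is *$c$-competitive* if $\mathbb E[C(I)]\le c\,C_{opt}(I)$ for every fixed instance $I$, where $C$ is its cost and $C_{opt}$ is the offline optimum. The adversary is thus oblivious.

An algorithm is *non-speculative* if, on every instance, the probability that it leaves the origin and yet serves no request is zero. The algorithm ReOpt of [7] is non-speculative.

### 1.2 Our Contributions

Let $c^*$ be the infimum of the ratios of randomized algorithms on $\mathbb R_+$. Our main result (Theorems 1 and 4) is

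$$1.768<c_0\le c^*\le \frac{2191}{1231}<1.78 .$$

The lower bound holds in every metric space that contains a line segment starting at the origin, including the real line. The upper bound is for $\mathbb R_+$ only. We do not determine $c^*$ exactly.

For non-speculative algorithms on $\mathbb R_+$ we obtain the exact ratio, 9/5 (Theorems 2 and 3). A nearly optimal algorithm must therefore sometimes set out, turn around, and pay every penalty anyway.

Lastly, we complete the deterministic analysis of advanced information on $\mathbb R_+$ in [7], whose lower bound covered only $\alpha\le1$ (Theorem 5).

### 1.3 Literature Review

Ausiello et al. [2] introduced the online TSP with release dates. With a required return to the origin, the optimal deterministic ratios are 2 in general metric spaces [2], about 1.64 on the line [2, 4], and 3/2 on the half-line [5]. Baligács, Disser and Thelen [3] study the half-line without the return. Chen et al. [6] consider randomization on the line. These papers do not allow rejection.

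Ausiello, Bonifaci and Laura [1] give a 7/3-competitive algorithm for a problem with both penalties and a quota. Closest to our work are two papers of Jaillet and Lu. The first [7] establishes the deterministic ratio 2 on the half-line and the line, and analyzes the disclosure dates of Jaillet and Wagner [9]. The second [8] reaches ratio 2 in general metric spaces. We know of no published randomized algorithm for this problem with ratio below 2, and no published randomized lower bound that exploits penalties.

Several of our ingredients come from earlier work. Our hard instances are an evenly spaced version of those in [7, Theorem 1], and we average over them following Yao [12]. Lemma 1(b) adapts [7, Lemma 4]. A random threshold is the classical way to randomize rent-or-buy decisions [11]. Our analysis writes the offline cost as an integral over that threshold, in the spirit of Karlin, Kenyon and Randall [10].

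**Outline:** Section 2 contains the offline preliminaries, the lower bounds and the two randomized algorithms. Section 3 treats advanced information, and Section 4 lists open questions.

## 2 Randomized Online TSP with Service Flexibility on $\mathbb R_+$

### 2.1 The Offline Problem with a Discounted Makespan

Serving request $i$ forces a makespan of at least $d_i=\max\{r_i+l_i,\,2l_i\}$. For the first $j$ requests and a price $s\in(0,1]$ per unit of time, define

$$P_j(T)=\sum_{i\le j:\ d_i>T}p_i,\qquad Z_j(s)=\min_{T\ge0}\{sT+P_j(T)\}.$$

All minimizers lie in $\{0,d_1,\dots,d_j\}$. Let $T_j(s)$ be the largest. An instance with $n$ requests has $C_{opt}\ge Z_n(1)$, as in [7, Lemma 1].

Call request $j$ *$s$-urgent* if $d_j\le T_j(s)$. This is decided once, when $j$ is released.

**Lemma 1.** *For every $s\in(0,1]$:*

*(a) $T_j(s)$ and $Z_j(s)$ are nondecreasing in $j$.*

*(b) If $j$ is not $s$-urgent, then $Z_j(s)=Z_{j-1}(s)+p_j$.*

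*(c) Among the first $j$ requests, those that are not $s$-urgent have total penalty at most $Z_j(s)$.*

*Proof.* Request $j$ adds $p_j\mathbf 1[T<d_j]$ to the function being minimized. This term is non-negative and nonincreasing in $T$, which gives (a). It is always at most $p_j$, and it equals $p_j$ at the new minimizer if $j$ is not $s$-urgent. This gives (b). Summing the increments of $Z$ gives (c). ∎

**Lemma 2.** *For each $j$ there are finitely many $\lambda_h>0$ and $\tau_h\in(0,1]$ such that, for all $s\in(0,1]$,*

$$T_j(s)=\sum_h\lambda_h\mathbf 1[s\le\tau_h],\qquad Z_j(s)=\int_0^sT_j=\sum_h\lambda_h\min\{s,\tau_h\}.$$

*For $j=n$ we thus have $C_{opt}\ge\sum_h\lambda_h\tau_h$.*

*Proof.* The function $Z_j$ is a minimum of finitely many affine functions, and $Z_j(0+)=0$. Its left derivative at $s$ is the largest slope attaining the minimum, namely $T_j(s)$. Hence $T_j$ is a non-negative, nonincreasing, left-continuous step function whose integral is $Z_j$. ∎

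### 2.2 Lower Bounds on Competitive Ratios

Fix $n$ and consider the requests

$$l_j=\frac{n-j}{2n},\qquad r_j=1-l_j,\qquad p_j=\frac1n\qquad(1\le j\le n).$$

For $w\in(0,1]$, let $I_w$ consist of those released by time $t_w=1-w/2$, that is, those with $l_j\ge w/2$. There are only finitely many such instances, and $I_1$ is empty. Let $I_*$ consist of all $n$ requests followed by $(0,1,2)$.

Serving any of these requests forces a makespan of at least 1. A round trip to $1/2$ starting at time 0 serves them all. Therefore

$$1-w-\tfrac1n\le C_{opt}(I_w)\le 1-w,\qquad C_{opt}(I_*)=1. \tag{1}$$

For a deterministic algorithm with cost $C$, put $\Delta(w)=C(I_w)-(1-w-\frac1n)$. By (1), $\Delta(w)\ge0$.

**Lemma 3.** *Suppose a deterministic algorithm has finite cost on these instances and is at the origin at time $1/2$. Then there are numbers $0\le z\le z_0\le1$ such that*

$$C(I_*)\ge 2-\frac z2-\frac1n .$$

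*Moreover, for each $0<w<z_0$ the server leaves the origin on $I_w$, and:*

*(a) $\Delta(w)\ge 1-z_0/2+\min\{w,(z-w)^+\}$;*

*(b) if it serves a request of $I_w$, then $\Delta(w)\ge1-z_0/2+w$.*

*Proof.* No request is released by time $1/2$, so we consider only the movement from that time on. Let $x(t)$ be the server's distance from the origin in the run on $I_*$. Let $\xi$ be the maximum of $x$, first attained at time $t'\ge1/2$, and put $u=t'-\xi$. Define

$$t_0=\min\bigl\{1,\ \inf\{t\ge\tfrac12:x(t)>0\}\bigr\},\qquad z_0=2-2t_0,\qquad z=\bigl(\min\{2-2u,\,4\xi\}\bigr)^+ .$$

If $z>0$, then $\xi>0$ and so $u\ge t_0$. Hence $z\le z_0$.

Rejecting the last request of $I_*$ costs 2. If it is served, the makespan is at least $\max\{1,u+2\xi\}$, and the requests beyond $\xi$ cost at least $1-2\xi-1/n$. The total is then at least

$$\max\{2-2\xi,\ 1+u\}-\tfrac1n\ \ge\ 2-\tfrac z2-\tfrac1n .$$

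Now let $w<z_0$, so that $t_w>t_0$. The runs on $I_w$ and $I_*$ agree until time $t_w$, so the server leaves the origin on $I_w$. Let $\xi_w$ be the greatest distance it reaches in that run. The makespan is at least $t_0+2\xi_w$, and the penalties are at least $1-\max\{w,2\xi_w\}-1/n$. Thus

$$\Delta(w)\ge t_0+\min\{w,2\xi_w\}.$$

If a request is served, then $2\xi_w\ge w$, which proves (b). For (a) we may assume $w<z$. There are two cases:

1. If $t_w\le t'$, then $\xi_w\ge x(t_w)\ge t_w-u\ge(z-w)/2$.
2. If $t_w>t'$, then $2\xi_w\ge2\xi\ge z/2\ge\min\{w,z-w\}$.

Both give (a). ∎

We now weight the instances $I_w$ so that the expected loss on them cancels the saving $z/2$ on $I_*$. Define

$$b_0=\frac12,\qquad b_{i+1}=\frac{i+2^{-i}}{2(i+1)}\,b_i,\qquad m(w)=\sum_{i\ge0}b_iw^i,$$

$$J=\int_0^1(1-w)\,m(w)\,dw=\sum_{i\ge0}\frac{b_i}{(i+1)(i+2)},\qquad c_0=1+\frac1{1+J}.$$

Since $b_{i+1}\le b_i/2$, we have $0<m\le1$ on $[0,1]$. The same bound on the tail gives

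$$J\le\frac14+\frac1{24}+\frac1{128}+\frac9{5120}+\frac{225}{16384}\Bigl(\frac1{30}+\frac1{42}\Bigr)<0.30203 .$$

Hence $c_0>1.768$. Numerically, $c_0\approx1.7681$.

**Theorem 1.** *Every $c$-competitive randomized algorithm on $\mathbb R_+$ has $c\ge c_0$. The same holds in any metric space containing an isometric copy of a nondegenerate interval with one end at the origin.*

*Proof.* Let $H(z)=\int_0^zm(w)\min\{w,z-w\}\,dw$. We first show that

$$\Bigl(1-\frac z2\Bigr)\int_0^zm+H(z)=\frac z2\qquad(0\le z\le1). \tag{2}$$

We have

$$\int_0^zw^i\min\{w,z-w\}\,dw=\frac{1-2^{-i-1}}{(i+1)(i+2)}\,z^{i+2}.$$

On the left side of (2), the coefficient of $z$ is therefore $b_0=1/2$, and the coefficient of $z^{i+2}$ is

$$\frac{b_{i+1}}{i+2}-\frac{b_i}{2(i+1)}+\frac{(1-2^{-i-1})\,b_i}{(i+1)(i+2)}=0 .$$

This proves (2). Note also that $H'(z)=\int_{z/2}^zm\le1/2$.

We claim that every deterministic algorithm satisfies

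$$6\,C(I_1)+C(I_*)+\int_0^1m(w)\,C(I_w)\,dw\ \ge\ 2+J-\frac2n . \tag{3}$$

We may assume that all costs are finite.

1. If the server is away from the origin at time $1/2$, then $C(I_1)\ge1/2$ and (3) follows.
2. Otherwise Lemma 3(a) and (2) give
$$\int_0^1m\,\Delta\ \ge\ \Bigl(1-\frac{z_0}2\Bigr)\int_0^{z_0}m+H(z)=\frac{z_0}2-H(z_0)+H(z)\ \ge\ \frac z2 .$$
The integral in (3) is thus at least $J+z/2-1/n$. Adding the bound on $C(I_*)$ proves (3).

Take expectations in (3). By (1), for a $c$-competitive algorithm the expected left side is at most $c(1+J)$. Letting $n\to\infty$ gives $c\ge(2+J)/(1+J)=c_0$.

In another metric space, scale the instances and place them on the given interval. The argument uses only the server's distance from the origin, which changes at rate at most 1. ∎

The weights in (3) sum to at most 8. By scaling, the bound on $\mathbb R_+$ therefore survives an additive constant in the definition of competitiveness.

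**Theorem 2.** *Every $c$-competitive non-speculative randomized algorithm on $\mathbb R_+$ has $c\ge9/5$.*

*Proof.* Repeat the argument with $m\equiv1/2$ and $J=1/4$. With probability one, the algorithm serves a request on each of the finitely many instances $I_w$ on which it moves. In Case 2, Lemma 3(b) then gives

$$\int_0^1m\,\Delta\ \ge\ \frac12\int_0^{z_0}\Bigl(1-\frac{z_0}2+w\Bigr)dw=\frac{z_0}2\ \ge\ \frac z2 .$$

So (3) holds almost surely, and $c\ge(2+\frac14)/(1+\frac14)=9/5$. ∎

### 2.3 A 9/5-Competitive Non-Speculative Algorithm

Both of our algorithms process requests one at a time, even when release dates coincide. They use the following terms.

From position $x$, the *route to $\xi\ge x$* goes to $\xi$ and straight back to the origin at unit speed, serving every released request it meets. The current *turning point* is the farthest point of the remaining route. On the way back, it equals the server's position. A server with no route in progress is *idle* at the origin and serves nothing.

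A new request is *covered* if the server is not idle and the request lies no farther out than the turning point. The current route then serves it at no extra cost.

If the server is at $x$ when request $j$ is released, the *cost* of the route to $\xi$ is

$$\Gamma_j(\xi)=r_j-x+2\xi+\sum\{p_i:\ i\le j,\ i\text{ unserved},\ l_i>\xi\}.$$

After request $j$ has been processed, let $M_j$ be the scheduled end of the latest route, or 0 if there has been none. Let $C_j$ be $M_j$ plus the penalties that remain if no further request arrives. The algorithm's cost on $n$ requests is at most $C_n$.

**Online Algorithm Threshold:**

> 0. Draw $\sigma\in(0,1)$ with distribution function $F(\sigma)=\frac45\bigl(\frac9{(3-\sigma)^2}-1\bigr)$.
> 1. If the new request $j$ is $\sigma$-urgent and not covered, start the route to a point $\xi\ge l_j$ that minimizes $\Gamma_j(\xi)$.
> 2. Otherwise, change nothing.

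Step 1 never lowers the turning point, so every $\sigma$-urgent request is eventually served. The server moves only after such a request appears. Hence Threshold is non-speculative.

**Theorem 3.** *Threshold is 9/5-competitive on $\mathbb R_+$, which is optimal among non-speculative algorithms.*

*Proof.* Fix $\sigma$. We show by induction on $j$ that

$$C_j\le\frac{3-\sigma}2\,T_j(\sigma)+Z_j(\sigma). \tag{4}$$

Both sides vanish for $j=0$, and the right side is nondecreasing in $j$.

1. If $j$ is not $\sigma$-urgent, then $C_j\le C_{j-1}+p_j$, and Lemma 1(b) applies.
2. If $j$ is covered, then $C_j=C_{j-1}$.
3. Otherwise put $T=T_j(\sigma)$, so that $T\ge r_j+l_j$ and $T/2\ge l_j$. No unserved request beyond $l_j$ is $\sigma$-urgent, and every request beyond $T/2$ has $d_i>T$. By Lemma 1(c),
$$\Gamma_j(l_j)\le r_j+2l_j+\sigma T+P_j(T),\qquad \Gamma_j(T/2)\le r_j+T+P_j(T).$$
The average of these bounds is at most $\frac{3+\sigma}2T+P_j(T)$, which is the right side of (4).

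By (4) and Lemma 2,

$$C_n\le\sum_h\lambda_h\Bigl(\tau_h+\mathbf 1[\sigma\le\tau_h]\bigl(\tfrac{3+\sigma}2-\tau_h\bigr)\Bigr).$$

The function $\tau\mapsto\int_0^\tau(\frac{3+\sigma}2-\tau)\,dF(\sigma)$ vanishes at 0 and has derivative $\frac{3-\tau}2F'(\tau)-F(\tau)=\frac45$. Therefore

$$\mathbb E[C_n]\le\frac95\sum_h\lambda_h\tau_h\le\frac95\,C_{opt}.$$

Optimality follows from Theorem 2. ∎

### 2.4 A 1.78-Competitive Algorithm

To beat 9/5, the server must be willing to abandon a trip. Our second algorithm uses two prices $\sigma<\rho$. Requests worth serving at price $\sigma$ give it a budget for moving outward. It guarantees service only to requests that are urgent at price $\rho$.

For $\sigma\in[0,1)$ define

$$\beta=\frac{1+\sigma}2,\qquad k=\frac{3-\sigma}{2(1-\sigma)},\qquad \rho=\sigma+\frac{1-\sigma}{1+k}.$$

These satisfy

$$k(\rho-\sigma)=1-\rho,\qquad (1-\beta)k=1-\frac\beta2,\qquad 2-\beta+\sigma=1+\beta. \tag{5}$$

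The *budget* after $j$ requests is

$$B_j=V_j+Z_j(\rho),\qquad\text{where}\quad V_j=\beta\,T_j(\sigma)+k\bigl(Z_j(\rho)-Z_j(\sigma)\bigr).$$

Since $Z_j(\rho)-Z_j(\sigma)=\int_\sigma^\rho T_j$, both $V_j$ and $B_j$ are nondecreasing in $j$. The route to $\xi$ is *affordable* if $\Gamma_j(\xi)\le B_j$.

**Online Algorithm Scout:**

> 0. Draw $\sigma\in(0,1)$ from the distribution of Lemma 5 below.
> 1. When request $j$ is released, if some route is affordable, start the affordable route with the largest turning point.
> 2. Otherwise, change nothing.

The function $\Gamma_j$ is right-continuous, has only downward jumps, and tends to infinity. So the route in Step 1 exists, and its cost is exactly $B_j$. Once $\sigma$ is drawn, sorting lets us process request $j$ with $O(j\log j)$ arithmetic operations and comparisons.

**Lemma 4.** *For every $\sigma\in(0,1)$, the following hold after Scout processes request $j$:*

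*(i) $C_j\le B_j$;*

*(ii) every $\rho$-urgent request so far has been served or will be served by the current route;*

*(iii) $\max\{M_j,r_j\}\ge V_j$.*

*Proof.* In this proof, "urgent" means $\rho$-urgent. We use induction, starting from $j=0$ with $r_0=0$. Suppose the statements hold for all indices below $j$. There are three cases.

**1. The server is idle and $j$ is not urgent.** All urgent requests have already been served. Suppose no route is affordable. Then $C_j=C_{j-1}+p_j\le B_j$ by Lemma 1(b). Lemma 1(c) gives $B_j<\Gamma_j(0)\le r_j+Z_j(\rho)$, so $r_j>V_j$. Thus (i)–(iii) hold. The situation where a route is affordable is handled after Case 3.

**2. The server is not idle, and $j$ is covered or not urgent.** The rest of the current route serves all outstanding urgent requests. It costs $C_{j-1}$ if $j$ is covered, and $C_{j-1}+p_j$ otherwise. By Lemma 1 it is affordable.

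**3. Request $j$ is urgent and not covered.** We find an affordable route to some $\xi\ge l_j$. By (ii), such a route serves all outstanding urgent requests.

Put $T=T_j(\rho)\ge d_j$. Since $T_j(s)\ge T$ for $s\le\rho$, (5) gives

$$B_j\ge\beta T+k(\rho-\sigma)T+\rho T+P_j(T)=(1+\beta)T+P_j(T). \tag{6}$$

Let $i\le j$ be the last index such that, just before request $i$ was processed, the server was idle or located at its current turning point. The index 1 qualifies, so $i$ exists. Let $t=r_i$, let $x$ be the server's position at time $t$, and put $v=t+x$.

If the server was idle at that moment, then $t\ge M_{i-1}$. If it was on its way back, then $v=M_{i-1}$. In both cases $v\ge\max\{M_{i-1},r_{i-1}\}$, so (iii) gives

$$v\ge V_{i-1}. \tag{7}$$

By the choice of $i$, the server has moved outward at unit speed from time $t$ to time $r_j$. A route to $\xi$ started at time $r_j$ therefore ends at time $t-x+2\xi$.

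Let $y=\min\{T-t,\,T/2\}$. Every request $h$ with $i\le h\le j$ and $d_h\le T$ satisfies $l_h\le y$. In particular, $l_j\le y$.

Write $P=P_{i-1}$, $Z=Z_{i-1}$ and $S=T_{i-1}(\sigma)$. For $\xi\ge y$, an unserved request $h<i$ beyond $\xi$ is not urgent and has $d_h>2\xi$. Consequently,

$$\Gamma_j(\xi)\le G(\xi)+P_j(T)-P(T),\qquad\text{where}\quad G(\xi)=t-x+2\xi+\min\{Z(\rho),P(2\xi)\}.$$

By (6), it suffices to find $\xi\ge y$ with

$$G(\xi)\le(1+\beta)T+P(T). \tag{8}$$

We use the two bounds

$$G(T/2)\le t+T+P(T),\qquad \sigma S+P(S)=Z(\sigma)\le\sigma T+P(T).$$

**3a.** If $t\le T/2$, then $\xi=T/2$ satisfies (8), because $\beta\ge1/2$.

**3b.** If $t>T/2$ and $S\le2y$, then $y=T-t$ and

$$G(y)\le 2T-t+P(S)\le2T-t+\sigma T+P(T).$$

The average of $G(y)$ and $G(T/2)$ is at most $(1+\beta)T+P(T)$. So one of these two points satisfies (8).

**3c.** If $t>T/2$ and $S>2y$, then again $y=T-t$, and

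$$G(y)\le2T-v+Z(\rho),\qquad G(S/2)\le v+(1-\sigma)S+Z(\sigma).$$

Using (5), (7) and $1-\sigma=2(1-\beta)$, we get

$$\begin{aligned}\Bigl(1-\frac\beta2\Bigr)G(y)+\frac\beta2\,G(S/2)&\le(2-\beta)T+Z(\sigma)+(1-\beta)(V_{i-1}-v)\\&\le(2-\beta+\sigma)T+P(T)\\&=(1+\beta)T+P(T).\end{aligned}$$

So one of $y$ and $S/2$ satisfies (8). This finishes Case 3.

It remains to verify (i)–(iii) when some route is affordable. In each of the three cases, the affordable route with the largest turning point serves all outstanding urgent requests. This is (ii). Its cost is exactly $B_j$, which gives (i). By Lemma 1(c), penalties account for at most $Z_j(\rho)$ of that cost. Hence $M_j\ge B_j-Z_j(\rho)=V_j$, which is (iii). ∎

Substitute Lemma 2 into the definition of $B_n$ and use (5). Lemma 4(i) becomes

$$C_n\le\sum_h\lambda_h\bigl(\tau_h+e_\sigma(\tau_h)\bigr),\qquad e_\sigma(\tau)=\begin{cases}0,&\tau<\sigma,\\ \beta+\min\{k(\tau-\sigma),\,1-\tau\},&\tau\ge\sigma.\end{cases} \tag{9}$$

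We now choose the distribution of $\sigma$ so that $\mathbb E[e_\sigma(\tau)]$ is linear in $\tau$.

**Lemma 5.** *There are a probability density on $(0,1)$ and a constant $\gamma>0$ such that $\mathbb E[e_\sigma(\tau)]=\gamma\tau$ for all $\tau\in[0,1]$.*

*Proof.* Regard $\beta,k,\rho$ as functions of $\sigma$. With $z=1-\sigma$ we have $\rho=1-z(2+z)/(2+3z)$. Thus $\rho$ is a continuous increasing bijection from $[0,1)$ to $[2/5,1)$. Put $g(\tau)=0$ for $\tau\le2/5$ and $g(\tau)=\rho^{-1}(\tau)$ otherwise.

We construct a continuous $f>0$ on $[0,1)$ with

$$\beta(\tau)f(\tau)+\int_0^\tau kf=D(\tau),\qquad\text{where}\quad D(\tau)=1+\int_0^{g(\tau)}(1+k)f. \tag{10}$$

Let $\theta_0=0$ and $\theta_{i+1}=\rho(\theta_i)$. These numbers increase to 1, since $\rho$ is continuous and $\rho(\sigma)>\sigma$.

On $[0,\theta_1]$ we have $D=1$. Once a continuous $f>0$ is known on $[0,\theta_i]$, the function $D$ is known on $[0,\theta_{i+1}]$, and is continuous and nondecreasing there. On that interval (10) is a first-order linear equation for $\beta f$, with unique solution

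$$\beta(\tau)f(\tau)=\frac{1+\int_0^\tau W\,dD}{W(\tau)},\qquad W(\tau)=\exp\int_0^\tau\frac k\beta=\frac{(1+\tau)^2}{1-\tau}.$$

This solution is continuous and positive, so the construction extends to all of $[0,1)$.

For $\tau\ge\sigma$ we can write $e_\sigma(\tau)=\beta+k(\tau-\sigma)-(1+k)(\tau-\rho)^+$. Equation (10) therefore says that $\int_0^\tau e_\sigma(\tau)f(\sigma)\,d\sigma$ has derivative 1. So this integral equals $\tau$ on $[0,1)$.

Finally, $1/2\le e_\sigma(\tau)\le3/2$ whenever $\sigma\le\tau$. It follows that $\int_0^1f\le2$, and the identity extends to $\tau=1$ by dominated convergence. Take $\gamma=1/\int_0^1f$ and the density $\gamma f$. ∎

We can bound $\gamma$ without computing $f$, by using weights similar to those of the lower bound.

**Lemma 6.** $\gamma\le960/1231$.

*Proof.* Let $\mu(w)=\frac12+\frac12w^2-\frac3{16}w^3$, so that $\int_0^1(1-w)\mu(w)\,dw=\frac{271}{960}$. We claim that for every $\sigma\in(0,1)$, with $z=1-\sigma$,

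$$\int_0^1\mu(w)\,e_\sigma(1-w)\,dw\le\frac z2. \tag{11}$$

We have $e_\sigma(1-w)=1-\frac z2+\min\{w,k(z-w)\}$ for $w\le z$, and $e_\sigma(1-w)=0$ otherwise. Put

$$q=\frac k{1+k}=\frac{2+z}{2+3z}\in\Bigl(\frac35,1\Bigr).$$

Direct integration gives

$$\int_0^1w^ie_\sigma(1-w)\,dw=\Bigl(1-\frac z2\Bigr)\frac{z^{i+1}}{i+1}+\frac{q+q^2+\dots+q^{i+1}}{(i+1)(i+2)}\,z^{i+2}.$$

The right side of (11) minus the left side, divided by $z^3$, therefore equals

$$\frac{1-q}{4z}-\Bigl(1-\frac z2\Bigr)\Bigl(\frac16-\frac{3z}{64}\Bigr)-\frac{z(q+q^2+q^3)}{24}+\frac{3z^2(q+q^2+q^3+q^4)}{320}.$$

Substituting $z=2(1-q)/(3q-1)$ turns this into $R(q)/\bigl(240(3q-1)^2\bigr)$, where

$$R(q)=9q^6+51q^5-20q^4+810q^3-1449q^2+834q-155 .$$

We have $R(\frac35)=0.513664$, $R'(\frac35)=-10.03296$ and $R''(\frac35)=186.912$. Also $R'''(q)=1080q^3+3060q^2-480q+4860$ is positive on $[0,1]$. So for $0\le h\le\frac25$,

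$$R\bigl(\tfrac35+h\bigr)\ge\tfrac12-11h+90h^2>0,$$

since the discriminant is $121-180<0$. This proves (11).

Taking expectations in (11) and applying Lemma 5 gives $\frac{271}{960}\gamma\le\mathbb E[z/2]$. Lemma 5 at $\tau=1$ gives $\gamma=\mathbb E[\beta]=1-\mathbb E[z/2]$. Together these yield $\gamma\le960/1231$. ∎

**Theorem 4.** *Scout is $c$-competitive on $\mathbb R_+$, where $c=2191/1231<1.78$.*

*Proof.* By (9) and Lemmas 5, 6 and 2,

$$\mathbb E[C_n]\le(1+\gamma)\sum_h\lambda_h\tau_h\le\frac{2191}{1231}\,C_{opt}.\qquad∎$$

## 3 Deterministic Competitive Ratio under Advanced Information

Suppose now that request $i$ is disclosed at time $(r_i-a)^+$, where $0\le a\le\max_ir_i$. Let $L=\max_il_i$ and $\alpha=a/L$.

Jaillet and Lu give a deterministic $(2-\alpha/2)$-competitive algorithm ReOpt($a$) on $\mathbb R_+$ for $\alpha\le2$ [7, Theorem 3]. They prove a matching lower bound for $\alpha\le1$. Three requests settle the remaining range.

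**Theorem 5.** *For $1<\alpha<2$, every $c$-competitive deterministic algorithm on $\mathbb R_+$ has $c\ge2-\alpha/2$. Hence ReOpt($a$) is an optimal deterministic algorithm in this range.*

*Proof.* Scale so that $L=1$ and $a=\alpha$. We may assume $c<2$.

Present $(1,1,2-a)$ and $(0,a,0)$, both disclosed at time 0. The second request only ensures that $a\le\max_ir_i$. The offline cost is $2-a$, so the algorithm pays less than $2(2-a)<2$. It must therefore reject the first request, and its makespan is less than $2-a$. At time $2-a$ it is at the origin with the first request unserved.

Now add the request $(0,2,2)$, disclosed at time $2-a$. The offline server serves everything by time 2. The online server has two options:

1. It serves the first request. Its makespan is then at least $(2-a)+2$.
2. It rejects the first request and pays $2-a$. The third request costs at least 2 more, as penalty or as makespan.

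Thus $c\ge(4-a)/2=2-\alpha/2$. ∎

## 4 Conclusions

On the non-negative real line, randomization lowers the optimal ratio of the online TSP with flexible service from 2 to a value between 1.768 and 1.78. Algorithms that move only if they serve some request can reach 9/5 and no less.

The main open question is whether $c^*=c_0$. The cost function in the lower bound is $e_\sigma$ with slope $k=1$. Scout uses a steeper slope in Case 3c of Lemma 4, where requests resume after the server has turned back. We expect $c_0$ to be the true value, but we have no proof.

The deterministic ratio is the same on the half-line, the line and general metric spaces, and it would be interesting to know whether the randomized ratio is too. The optimal randomized ratio as a function of the lookahead $\alpha$ is also open.
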